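# A Short Complexity Proof for a Wide Neighborhood Primal–Dual Infeasible-Interior-Point Method for Symmetric Cone Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the $\mathcal O(\kappa r^{1.5}\log\varepsilon^{-1})$ iteration bound of Liu, Yang and Liu for their wide neighborhood infeasible-interior-point method. Here $r$ is the rank of the symmetric cone and $\kappa^2$ bounds the condition number associated with the scaling. The algorithm and the assumptions on the starting point are theirs, and the neighborhood and starting point parameters are treated as constants. Their $\mathcal O(\kappa\sqrt r\log\varepsilon^{-1})$ bound for a feasible start in the neighborhood follows from the same argument. One additional lemma removes $\kappa$ from both bounds, for the whole commutative class of search directions.

**Keywords** Jordan algebra · Symmetric cone programming · Wide neighborhood · Infeasible-interior-point method · Iteration bound

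## 1 Introduction

Primal–dual interior-point methods (IPMs) were carried over to symmetric cone programming (SCP) by Nesterov and Todd [1], and Faybusovich [2] expressed them in the language of Euclidean Jordan algebras. Monteiro and Zhang [3] analyzed long-step methods for semidefinite programming over a commutative class of search directions, and Schmieta and Alizadeh [4] did the same for SCP. This class contains the Nesterov–Todd (NT), $xs$ and $sx$ directions. Its long-step bounds involve the condition number of an operator $G$ determined by the scaling.

An infeasible-interior-point method (IIPM) may start from a point that violates the linear constraints. Early analyses are due to Kojima et al. [5], Mizuno [6] and Zhang [7], and Rangarajan [8] treated the commutative class for SCP.

Ai and Zhang [9] found a wide neighborhood in which the short-step complexity can be attained, and Li and Terlaky [10] transferred it to semidefinite programming. Liu, Yang and Liu [11] then built an IIPM for SCP on this neighborhood. Their main theorem gives $\mathcal O(\kappa r^{1.5}\log\varepsilon^{-1})$ iterations when the starting point is a sufficiently large multiple of the identity and $\sqrt{\operatorname{cond}(G)}\le\kappa$ throughout. Related methods and bounds appear in [12–14]. The proof in [11] rests on four results from the thesis [15]: two inequalities for positive parts and two estimates of the search direction. It also involves an auxiliary sequence, several case distinctions and the root of a quadratic.

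We prove the same theorem for the same algorithm from standard Jordan algebra facts alone. The main simplification is to work with order inequalities $x\circ s\succeq te-E$ in place of positive parts. Such inequalities can be added, scaled and passed through positive linear maps. A single one yields both interiority and membership of the neighborhood, for short and long steps together. No eigenvalue perturbation or majorization theorem is needed, the auxiliary sequence is dropped, and one trial step bounds both step sizes of the algorithm.

Several ingredients are borrowed, and all are proved here. The duality gap computation in Lemma 5.1 and the rescaling by $\mu(\alpha)/\mu$ in Lemma 5.2 follow [9, 11]. The positive map in Lemma 4.1 was used by Gowda [16, Theorem 4.2] to prove a majorization inequality; we write it by means of the classical integral solution of the Lyapunov equation. Lemma 6.1 combines a comparison point familiar from linear programming (see [6] and [17, Chap. 6]) with an operator estimate of the kind used in [8].

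Section 6.3 is not needed for the main theorem. It shows that, under the same remaining assumptions, the hypothesis on $\operatorname{cond}(G)$ and the factor $\kappa$ can be dropped. We are not aware of an earlier proof of this fact.

Sections 2 and 3 fix the setting, and Sects. 4 and 5 deal with the neighborhood and the step size. The algorithm and its complexity are in Sect. 6, and Sect. 7 concludes.

## 2 Euclidean Jordan Algebra and Symmetric Cones

Let $\mathcal J$ be a Euclidean Jordan algebra of rank $r$, with identity $e$, cone of squares $\mathcal K$ and inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. We write $x\succeq y$ for $x-y\in\mathcal K$. Each $x$ has a spectral decomposition $x=\sum_i x_ic_i$ in a Jordan frame $\{c_1,\dots,c_r\}$, which is orthonormal. Scalar functions act on $x$ through its eigenvalues $x_i$. We put

$$\|x\|:=\Big(\sum_i x_i^2\Big)^{1/2},\quad \|x\|_2:=\max_i|x_i|,\quad x^+:=\sum_i\max\{x_i,0\}c_i,\quad x^-:=x-x^+ .$$

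The operators $L_xy:=x\circ y$ and $Q_x:=2L_x^2-L_{x^2}$ are self-adjoint. We use the following standard facts.

**Proposition 2.1** ([18, Chaps. II, III]) *The cone $\mathcal K$ is self-dual, and $Q_x\mathcal K\subseteq\mathcal K$ for every $x$. If $x,y$ are invertible, then $Q_x^{-1}=Q_{x^{-1}}$ and $(Q_xy)^{-1}=Q_{x^{-1}}y^{-1}$.*

**Proposition 2.2** (Peirce decomposition [18, Theorem IV.2.1]) *A Jordan frame determines an orthogonal decomposition $\mathcal J=\bigoplus_{i\le j}\mathcal J_{ij}$ with $\mathcal J_{ii}=\mathbb Rc_i$. For $x=\sum_i x_ic_i$, the operators $L_x$ and $Q_x$ act on $\mathcal J_{ij}$ as the scalars $(x_i+x_j)/2$ and $x_ix_j$. In particular, $\|x\circ y\|\le\|x\|_2\|y\|\le\|x\|\|y\|$.*

**Proposition 2.3** ([4, Proposition 21]) *Let $x,s,p\in\operatorname{int}\mathcal K$. The elements $Q_{x^{1/2}}s$ and $Q_{s^{1/2}}x$ have the same eigenvalues, and these do not change when $(x,s)$ is replaced by $(Q_px,Q_{p^{-1}}s)$.*

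Finally, $x$ and $s$ operator commute, that is, $L_xL_s=L_sL_x$, exactly when they have a common Jordan frame [4].

## 3 Problem Background

We consider the pair of problems

$$\text{(P)}\ \ \min\{\langle c,x\rangle: Ax=b,\ x\in\mathcal K\},\qquad \text{(D)}\ \ \max\{\langle b,y\rangle: A^*y+s=c,\ s\in\mathcal K\}.$$

As in [11], $A:\mathcal J\to\mathbb R^m$ is surjective and both problems are strictly feasible. Optimal solutions $(x^*,y^*,s^*)$ then exist and satisfy $\langle x^*,s^*\rangle=0$.

Given $x,s\in\operatorname{int}\mathcal K$, let $\mu:=\langle x,s\rangle/r$. The commutative class $\mathcal C(x,s)$ consists of those $p\in\operatorname{int}\mathcal K$ for which $Q_px$ and $Q_{p^{-1}}s$ operator commute. Scaling by $p$ means applying $Q_p$ to primal elements, applying $Q_{p^{-1}}$ to dual slacks and to $c$, and replacing $A$ by $AQ_{p^{-1}}$. This preserves the order, the constraints and all inner products between primal and dual elements. *Whenever a single iteration is discussed, all quantities are taken after scaling.* Thus

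$$x=\sum_i x_ic_i,\qquad s=\sum_i s_ic_i,\qquad w:=x\circ s=Q_{x^{1/2}}s=\sum_i\lambda_ic_i,\quad \lambda_i=x_is_i .$$

Fix $0<\tau\le1/4$ and put $t:=\tau\mu$. The search direction of [11] solves

$$\begin{aligned}A\Delta x&=b-Ax,\\ A^*\Delta y+\Delta s&=c-A^*y-s,\\ s\circ\Delta x+x\circ\Delta s&=h:=(te-w)^-+\sqrt r\,(te-w)^+ .\end{aligned}\tag{1}$$

The operator $G:=L_s^{-1}L_x$ is positive definite, hence so is $AGA^*$, and (1) has a unique solution. We set

$$u:=G^{-1/2}\Delta x,\qquad v:=G^{1/2}\Delta s,\qquad \operatorname{cond}(G):=\lambda_{\max}(G)/\lambda_{\min}(G),$$

so that

$$\langle\Delta x,\Delta s\rangle=\langle u,v\rangle,\qquad \|\Delta x\|\|\Delta s\|\le\sqrt{\operatorname{cond}(G)}\,\|u\|\|v\| .\tag{2}$$

Let $(x(\alpha),y(\alpha),s(\alpha)):=(x,y,s)+\alpha(\Delta x,\Delta y,\Delta s)$ and $\mu(\alpha):=\langle x(\alpha),s(\alpha)\rangle/r$. Then

$$x(\alpha)\circ s(\alpha)=w+\alpha h+\alpha^2\Delta x\circ\Delta s,\qquad r\mu(\alpha)=r\mu+\alpha\operatorname{tr}h+\alpha^2\langle u,v\rangle .\tag{3}$$

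## 4 The Wide Neighborhood

Fix $0<\beta\le1/2$ and put $\tau_1:=(1-\beta)\tau$. The neighborhood is

$$\mathcal N(\tau,\beta):=\big\{(x,y,s)\in\operatorname{int}\mathcal K\times\mathbb R^m\times\operatorname{int}\mathcal K:\ \|(\tau\mu e-Q_{x^{1/2}}s)^+\|\le\beta\tau\mu\big\}.$$

It is invariant under scaling by Proposition 2.3. From now on the current point lies in $\mathcal N(\tau,\beta)$. Writing $d:=(te-w)^+=\sum_i d_ic_i$, we have

$$\|d\|\le\beta t,\qquad \lambda_i\ge(1-\beta)t=\tau_1\mu .\tag{4}$$

The next lemma turns an order inequality into the inequality that defines the neighborhood.

**Lemma 4.1** *Let $x\in\operatorname{int}\mathcal K$, $s,E\in\mathcal J$ and $t\in\mathbb R$ be arbitrary. If $x\circ s\succeq te-E$, then $\|(te-Q_{x^{1/2}}s)^+\|\le\|E\|$.*

*Proof* Write $x=\sum_i x_ic_i$ and define

$$\Phi:=\int_0^\infty Q_{q(\vartheta)}\,d\vartheta,\qquad q(\vartheta):=\sum_i\sqrt{x_i}\exp(-\vartheta x_i/2)\,c_i .$$

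Then $\Phi\mathcal K\subseteq\mathcal K$, and $\Phi$ acts on $\mathcal J_{ij}$ as $2\sqrt{x_ix_j}/(x_i+x_j)$. Hence $\Phi e=e$, $\|\Phi E\|\le\|E\|$ and $\Phi L_x=Q_{x^{1/2}}$. Applying $\Phi$ to the hypothesis gives $f:=te-Q_{x^{1/2}}s\preceq\Phi E$. Therefore

$$\|f^+\|^2=\langle f^+,f\rangle\le\langle f^+,\Phi E\rangle\le\|f^+\|\|E\| .\qquad\square$$

## 5 Step Size Selection

### 5.1 Reducing the Duality Gap

**Lemma 5.1** *We have $\|u+v\|^2\le\frac98r\mu$. On $[0,1]$ the function $\mu(\alpha)$ is decreasing, and*

$$(1-\alpha)\mu+\alpha\Big(t+\frac\alpha r\langle\Delta x,\Delta s\rangle\Big)\le\mu(\alpha)\le\Big(1-\frac\alpha3\Big)\mu .\tag{5}$$

*Proof* Write $h=\sum_i h_ic_i$. If $\lambda_i\ge t$, then $|h_i|\le\lambda_i$; otherwise $h_i=\sqrt r\,d_i$. The last equation of (1) says that $u+v=(L_xL_s)^{-1/2}h$. By (4),

$$4\langle u,v\rangle\le\|u+v\|^2=\sum_i\frac{h_i^2}{\lambda_i}\le r\mu+\frac{r\beta^2t}{1-\beta}\le\frac98r\mu .$$

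Since $h=te-w+(\sqrt r-1)d$ and $0\le\operatorname{tr}d\le\sqrt r\beta t$, we also have

$$rt-r\mu\le\operatorname{tr}h\le(1+\beta)rt-r\mu\le-\tfrac58r\mu .$$

Now (3) gives the lower bound in (5), and also $\mu'(\alpha)\le(-\frac58+\frac9{16}\alpha)\mu<0$. Integration gives the upper bound, because $\frac58-\frac9{32}>\frac13$. □

### 5.2 Staying in the Neighborhood

The two step sizes of [11] are

$$\alpha_c:=\max\{\alpha\in[0,1]:g(\alpha)\le0\},\qquad \alpha_f:=\max\{\alpha\in[0,1]:\mu(\alpha)\ge(1-\alpha)\mu\},\tag{6}$$

where

$$g(\alpha):=\max\{\alpha/\sqrt r,\ \alpha^2\}\,\|(\Delta x\circ\Delta s)^-\|-\beta\tau\mu(\alpha).$$

The conditions in (6) hold on all of $[0,\alpha_c]$ and $[0,\alpha_f]$, respectively. Indeed, $g$ is increasing, while $(\mu(\alpha)-(1-\alpha)\mu)/\alpha$ is affine in $\alpha$ and positive near $0$.

**Lemma 5.2** *If $0\le\alpha\le\alpha_c$, then $(x(\alpha),y(\alpha),s(\alpha))\in\mathcal N(\tau,\beta)$.*

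*Proof* Put $\theta:=\min\{\alpha\sqrt r,1\}$, $\sigma:=\mu(\alpha)/\mu$ and $E:=-\alpha^2(\Delta x\circ\Delta s)^-$. Note that $\alpha^2=\theta\max\{\alpha/\sqrt r,\alpha^2\}$. From $g(\alpha)\le0$ and Lemma 5.1 we get $0\le\sigma\le1$ and $\|E\|\le\theta\sigma\beta t$.

The number $\lambda_i+\alpha h_i$ is at least $t$ when $\lambda_i\ge t$, and equals $t-(1-\alpha\sqrt r)d_i$ otherwise. Hence (3) gives

$$x(\alpha)\circ s(\alpha)\succeq\big[te-(1-\theta)d\big]-E .\tag{7}$$

Since $\|(1-\theta)d+E\|\le\beta t<t$, the product $x(\alpha)\circ s(\alpha)$ lies in $\operatorname{int}\mathcal K$. If $x(\alpha)$ had a zero eigenvalue, with idempotent $c'$, we would get $0<\langle x(\alpha)\circ s(\alpha),c'\rangle=\langle s(\alpha),x(\alpha)\circ c'\rangle=0$. The same applies to $s(\alpha)$. So neither meets the boundary of $\mathcal K$ on $[0,\alpha_c]$, and both stay in $\operatorname{int}\mathcal K$.

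The bracket in (7) belongs to $\mathcal K$, so (7) remains true when the bracket is multiplied by $\sigma$. Lemma 4.1 then yields

$$\big\|\big(\sigma te-Q_{x(\alpha)^{1/2}}s(\alpha)\big)^+\big\|\le\|\sigma(1-\theta)d+E\|\le\beta\sigma t .$$

This is the assertion, as $\sigma t=\tau\mu(\alpha)$. □

### 5.3 Bounding the Step Size

**Lemma 5.3** *If $\|\Delta x\|\|\Delta s\|\le B\mu$ with $B\ge r$, then $\min\{\alpha_c,\alpha_f\}\ge\alpha_0:=\beta\tau\sqrt r/(2B)$.*

*Proof* We have $\alpha_0\le1/(2\sqrt r)$ and $\alpha_0\|\Delta x\|\|\Delta s\|\le\beta t\sqrt r/2\le rt$. By (5), $\mu(\alpha_0)\ge(1-\alpha_0)\mu\ge\mu/2$. Thus $\alpha_0\le\alpha_f$, and $g(\alpha_0)\le\beta t/2-\beta\tau\mu/2=0$. □

## 6 Algorithm and Its Convergence

**Algorithm 1** ([11]) Take $\varepsilon\in\,]0,1[$ and $(x^0,y^0,s^0)\in\mathcal N(\tau,\beta)$, and set $k:=0$. Write $\mu_k:=\langle x^k,s^k\rangle/r$.

Step 1 Stop if $\mu_k\le\varepsilon\mu_0$.

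Step 2 Scale by some $p\in\mathcal C(x^k,s^k)$, solve (1), and find $\alpha_c$ and $\alpha_f$ from (6).

Step 3 If $\alpha_c\ge\alpha_f$, take $\hat\alpha^k:=\alpha_f$. If not, take for $\hat\alpha^k$ the largest $\alpha\in[\alpha_c,\alpha_f]$ with $(x(\alpha),y(\alpha),s(\alpha))\in\mathcal N(\tau,\beta)$.

Step 4 Make the step $\hat\alpha^k$ and undo the scaling to obtain $(x^{k+1},y^{k+1},s^{k+1})$. Increase $k$ by one and return to Step 1.

*Remark 6.1* Let $\alpha$ be the supremum of the admissible steps in Step 3. If $\mu(\alpha)>0$, it is attained: the neighborhood inequality passes to the limit, and the bounds $Q_{x^{1/2}}s,\,Q_{s^{1/2}}x\succeq\tau_1\mu e$ keep the limit interior. If $\mu(\alpha)=0$, then $\alpha\le\alpha_f$ forces $\alpha=1$. That step reaches an exact optimal solution, so we accept it and the algorithm stops.

By Lemma 5.2, every iteration starts in $\mathcal N(\tau,\beta)$. Put $\nu_k:=\prod_{i<k}(1-\hat\alpha^i)$. From (1) and $\hat\alpha^i\le\alpha_f$ we obtain

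$$Ax^k-b=\nu_k(Ax^0-b),\qquad A^*y^k+s^k-c=\nu_k(A^*y^0+s^0-c),\qquad \nu_k\mu_0\le\mu_k .\tag{8}$$

Moreover, by (5),

$$\text{if all steps are at least }\bar\alpha>0,\text{ there are at most }\big\lceil3\bar\alpha^{-1}\log\varepsilon^{-1}\big\rceil\text{ iterations.}\tag{9}$$

### 6.1 Complexity for Infeasible Starting Points

We use the starting point of [11], which goes back to [7, 8]. Let $\bar x$ and $(\bar y,\bar s)$ solve $A\bar x=b$ and $A^*\bar y+\bar s=c$ with $\|\bar x\|$ and $\|\bar s\|$ minimal. With $y^0$ arbitrary and $\rho>0$, assume that

$$x^0=s^0=\rho e,\qquad \rho\ge\max\{\|\bar x\|_2,\|\bar s\|_2\},\qquad \Psi\rho\ge\max\{\|x^*\|_2,\|s^*\|_2\}\tag{10}$$

for a constant $\Psi>0$ and some optimal solution $(x^*,y^*,s^*)$. This point lies in $\mathcal N(\tau,\beta)$, and

$$0\preceq x^0-\bar x\preceq2x^0,\qquad 0\preceq s^0-\bar s\preceq2s^0,\qquad x^*\preceq\Psi x^0,\qquad s^*\preceq\Psi s^0 .\tag{11}$$

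**Lemma 6.1** *Under (10), every iteration satisfies $\|u\|,\|v\|\le\omega r\sqrt\mu$, where $\omega:=9(1+\Psi)/\sqrt{\tau_1}$.*

*Proof* Scale all points by the current $p$, which preserves (8) and (11), and omit the index $k$. Put $x':=\nu x^0+(1-\nu)x^*$ and $s':=\nu s^0+(1-\nu)s^*$. By (8), $x-x'\in\ker A$ and $s-s'\in\operatorname{range}A^*$, so these two elements are orthogonal. With (11) and (8), this gives

$$\begin{aligned}\nu\big(\langle x^0,s\rangle+\langle x,s^0\rangle\big)&\le\langle x',s\rangle+\langle x,s'\rangle=r\mu+\langle x',s'\rangle\\&\le r\mu+(1+2\Psi)\nu r\mu_0\le2(1+\Psi)r\mu .\end{aligned}\tag{12}$$

Next, $G^{-1}$ acts on $\mathcal J_{ij}$ as $(s_i+s_j)/(x_i+x_j)$, and by (4),

$$s_is_j(x_i+x_j)=\lambda_is_j+\lambda_js_i\ge\tau_1\mu(s_i+s_j).$$

The same holds with $x$ and $s$ exchanged. So at any point of the neighborhood we have, as quadratic forms,

$$\tau_1\mu\,G^{-1}\le Q_s,\qquad \tau_1\mu\,G\le Q_x .\tag{13}$$

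For $a\in\mathcal K$ one has $\langle a,Q_sa\rangle^{1/2}=\|Q_{s^{1/2}}a\|\le\operatorname{tr}(Q_{s^{1/2}}a)=\langle a,s\rangle$, and likewise with $x$ in place of $s$. We apply this to $a_x:=\nu(x^0-\bar x)$ and $a_s:=\nu(s^0-\bar s)$. By (11)–(13),

$$\zeta:=\|G^{-1/2}a_x\|+\|G^{1/2}a_s\|\le\frac{\langle a_x,s\rangle+\langle x,a_s\rangle}{\sqrt{\tau_1\mu}}\le4(1+\Psi)r\sqrt{\mu/\tau_1}.$$

Finally, (1) and (8) show that $\Delta x+a_x\in\ker A$ and $\Delta s+a_s\in\operatorname{range}A^*$. Hence $u+G^{-1/2}a_x$ and $v+G^{1/2}a_s$ are orthogonal. Neither is longer than their sum, whose norm is at most $\|u+v\|+\zeta$. By Lemma 5.1,

$$\|u\|,\|v\|\le\|u+v\|+2\zeta\le\sqrt{9r\mu/8}+8(1+\Psi)r\sqrt{\mu/\tau_1}\le\omega r\sqrt\mu .\qquad\square$$

We can now prove the main theorem of [11].

**Theorem 6.1** *Assume (10), and let $\sqrt{\operatorname{cond}(G)}\le\kappa$ in every iteration. Then Algorithm 1 stops after at most*

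$$\Big\lceil\frac{6\kappa\omega^2r^{1.5}}{\beta\tau}\log\varepsilon^{-1}\Big\rceil$$

*iterations, which is $\mathcal O(\kappa r^{1.5}\log\varepsilon^{-1})$ for fixed $\tau,\beta,\Psi$. The last iterate satisfies $\langle x^k,s^k\rangle\le\varepsilon\langle x^0,s^0\rangle$ and*

$$\|Ax^k-b\|\le\varepsilon\|Ax^0-b\|,\qquad \|A^*y^k+s^k-c\|\le\varepsilon\|A^*y^0+s^0-c\| .$$

*Proof* By (2) and Lemma 6.1, Lemma 5.3 applies with $B=\kappa\omega^2r^2$. So each step is at least $\min\{\alpha_c,\alpha_f\}\ge\beta\tau/(2\kappa\omega^2r^{1.5})$, and (9) gives the count. At termination $\nu_k\le\mu_k/\mu_0\le\varepsilon$, and the residual bounds follow from (8). □

### 6.2 Complexity for Feasible Starting Points

**Theorem 6.2** *Let $(x^0,y^0,s^0)\in\mathcal N(\tau,\beta)$ be feasible, and let $\sqrt{\operatorname{cond}(G)}\le\kappa$ in every iteration. Then Algorithm 1 stops after at most $\lceil7\kappa\sqrt r\,(\beta\tau)^{-1}\log\varepsilon^{-1}\rceil$ iterations.*

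*Proof* All iterates are feasible, so $\langle u,v\rangle=0$. Lemma 5.1 gives $\alpha_f=1$ and $\|u\|^2,\|v\|^2\le\frac98r\mu$. Apply Lemma 5.3 with $B=\frac98\kappa r$, and then (9). □

*Remark 6.2* The NT scaling gives $x=s$, so $\operatorname{cond}(G)=1$. The $xs$ and $sx$ scalings give $s=e$ and $x=e$, so $G=L_w^{\pm1}$, and $\tau_1\mu\le\lambda_i\le r\mu$ yields $\operatorname{cond}(G)\le r/\tau_1$. This recovers the bounds of [11, Corollaries 6.2 and 6.3] for these directions.

### 6.3 Complexity Without the Condition Number

The results of [11] are now proved. The factor $\kappa$ entered only through the product $\Delta x\circ\Delta s$. We can avoid this product by following $tw^{-1}$, whose eigenvalues lie in $]0,2]$ however large those of $w$ are.

**Lemma 6.2** *Let $\|u\|^2,\|v\|^2\le B\mu$ with $B\ge r$, and let $0\le\alpha\le\alpha_1:=\beta^2\tau\sqrt r/(125B)$. Then $\alpha\le\alpha_f$ and $(x(\alpha),y(\alpha),s(\alpha))\in\mathcal N(\tau,\beta)$.*

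*Proof* We have $\alpha\sqrt r\le1/2$ and $\alpha|\langle u,v\rangle|\le rt$. By (5), $0<(1-\alpha)\mu\le\mu(\alpha)\le\mu$, and so $\alpha\le\alpha_f$.

Put $\xi:=\alpha Q_{x^{-1/2}}\Delta x$, $\eta:=\alpha Q_{s^{-1/2}}\Delta s$ and $\gamma:=\alpha\sqrt{2B/\tau}$. Inverting (13) gives $\tau_1\mu Q_x^{-1}\le G^{-1}$ and $\tau_1\mu Q_s^{-1}\le G$. Since $\tau_1\ge\tau/2$,

$$\|\xi\|,\|\eta\|\le\gamma,\qquad 125\gamma^2\le2\alpha\sqrt r\beta^2,\qquad \gamma\le1/4 .\tag{14}$$

In particular, $x(\alpha)=Q_{x^{1/2}}(e+\xi)$ and $s(\alpha)=Q_{s^{1/2}}(e+\eta)$ lie in $\operatorname{int}\mathcal K$. By Proposition 2.3 with $p=s^{1/2}$, the element $Q_{x(\alpha)^{1/2}}s(\alpha)$ has the same eigenvalues as $W:=Q_{(e+\eta)^{1/2}}Q_{w^{1/2}}(e+\xi)$. As $\tau\mu(\alpha)\le t$, it suffices to prove $\|(e-W/t)^+\|\le\beta$.

Let $z:=tw^{-1}=\sum_i z_ic_i$ and $z':=tW^{-1}$. By Proposition 2.1, $z'=Q_{e+q}(z+f)$, where

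$$f:=Q_{z^{1/2}}\big[(e+\xi)^{-1}-e\big],\qquad q:=(e+\eta)^{-1/2}-e .$$

Scalar Taylor estimates on $[-\frac14,\frac14]$, together with $\|z\|_2\le2$, give

$$\|f\|\le3\gamma,\qquad \|f+Q_{z^{1/2}}\xi\|\le3\gamma^2,\qquad \|q\|\le\gamma,\qquad \|q+\eta/2\|\le\gamma^2 .$$

Expand $z'=z+f+2q\circ z+2q\circ f+Q_q(z+f)$. The last two terms have norms at most $6\gamma^2$ and $3\|q\|^2\|z+f\|_2\le9\gamma^2$. Hence

$$z'-z=-(Q_{z^{1/2}}\xi+z\circ\eta)+R,\qquad \|R\|\le22\gamma^2,\qquad \|z'-z\|\le10\gamma .\tag{15}$$

For $\vartheta>0$ let $\varphi(\vartheta):=((1-1/\vartheta)^+)^2$. Then $\operatorname{tr}\varphi(z)=\|d\|^2/t^2$ and $\operatorname{tr}\varphi(z')=\|(e-W/t)^+\|^2$. The function $\varphi$ is continuously differentiable, vanishes on $]0,1]$, and has $\varphi''(\vartheta)=2(3-2\vartheta)/\vartheta^4\le2$ for $\vartheta>1$. Writing $z'=\sum_j z'_jc'_j$, we therefore have

$$\varphi(z'_j)\le\varphi(z_i)+\varphi'(z_i)(z'_j-z_i)+(z'_j-z_i)^2 .$$

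As in the usual proof of Klein's inequality (see [19]), we sum with the weights $\langle c_i,c'_j\rangle\ge0$, whose row and column sums are one:

$$\operatorname{tr}\varphi(z')\le\operatorname{tr}\varphi(z)+\langle\varphi'(z),z'-z\rangle+\|z'-z\|^2 .\tag{16}$$

Here $\varphi'(z_i)=2d_i/(tz_i^2)$, and $z_i>1$ whenever $d_i>0$, so $\|\varphi'(z)\|\le2\beta\le1$. For such $i$, the last equation of (1) gives

$$\langle c_i,Q_{z^{1/2}}\xi+z\circ\eta\rangle=\alpha z_ih_i/\lambda_i=\alpha\sqrt r\,z_i^2d_i/t .$$

Inserting (15) into (16), and using (4) and (14), we conclude that

$$\operatorname{tr}\varphi(z')\le(1-2\alpha\sqrt r)\frac{\|d\|^2}{t^2}+122\gamma^2\le(1-2\alpha\sqrt r)\beta^2+2\alpha\sqrt r\beta^2=\beta^2 .\qquad\square$$

**Theorem 6.3** *Fix $\tau$ and $\beta$, and let the scalings $p\in\mathcal C(x^k,s^k)$ be arbitrary. Under (10) with fixed $\Psi$, Algorithm 1 reaches the accuracy stated in Theorem 6.1 in $\mathcal O(r^{1.5}\log\varepsilon^{-1})$ iterations. From a feasible point of $\mathcal N(\tau,\beta)$, it stops in $\mathcal O(\sqrt r\log\varepsilon^{-1})$ iterations.*

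*Proof* Lemma 6.2 applies with $B=\omega^2r^2$ in the first case and $B=\frac98r$ in the second. Step 3 selects the largest step in $[0,\alpha_f]$ that ends in the neighborhood, so $\hat\alpha^k\ge\alpha_1$. Now use (8) and (9). □

## 7 Conclusion

The complexity theorem of Liu, Yang and Liu follows from an estimate of the duality gap, the order inequality (7) and a bound on the search direction obtained from orthogonality. Lemma 6.2 shows in addition that the condition number in their bounds comes from the analysis and not from the algorithm. For their starting points and fixed parameters, every direction of the commutative class has the iteration bound of the NT direction. For the $xs$ and $sx$ directions this improves the bounds of [11] by a factor of $\sqrt r$.
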